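# The Value of Many Data Providers in Private Sparse PCA: Warm-Start Minimax Rates for Gaussian Data, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ data providers holds $m$ Gaussian samples in $\mathbb R^d$, and $n=Nm$. An untrusted server estimates the leading $k$-dimensional eigenspace, which has $s\ge 2k$ nonzero rows. The eigengap is constant and a warm start is given. We prove a lower bound for all fully interactive $(\epsilon,\delta)$-differentially private protocols with $\epsilon\le1$ and polynomially small $\delta$. When $m\epsilon^2\ge1$ or $m\le s$, we match it up to logarithmic factors, by a protocol that need not run in polynomial time.

The cost of finding the nonzero rows has three phases. As $N$ grows, it first stays at $s\sqrt k/m$, then falls like $N^{-1/2}$, and finally falls like $N^{-1}$. In particular, if $d\ge n$ and $m\epsilon^2\ge sk$, the optimal squared error is $sk/(m\min\{N,\sqrt k\})$ up to logarithms, unless the warm start is already better.

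## 1 Introduction

Ge, Wang, Wang and Liu [1] estimate a row-sparse principal subspace from distributed data by a noisy, thresholded orthogonal iteration. Their sample size condition, (B.2) in [1], has two notable features. It does not contain the dimension $d$, and it uses the local sample size $n/N$ in place of $n$. One would like to keep the first feature and remove the second, so that more providers give a better estimate even when $d$ is very large.

We show that, for Gaussian data with a constant eigengap, this is possible only up to a factor $\sqrt k$, apart from logarithms. Define
$$
A=\frac{n\epsilon^2}{d},\qquad \varphi=\min\Big\{\sqrt k,\ \sqrt{\frac kA},\ \frac kA\Big\},\qquad 
\Psi=\frac{sk}{n}+\frac{(sk)^2}{nm\epsilon^2}+\frac sm\,\varphi. \tag{1.1}
$$
Suppose the warm start has error at most $\omega\le1/4$. Theorem 4.1 shows that, for polynomially small $\delta$, the squared error of every private protocol is at least $\min\{\omega^2,\Psi\}$ up to logarithms. Theorem 4.2 attains this rate when $m\epsilon^2\ge1$ or $m\le s$.

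The first two terms of $\Psi$ are the cost of estimation on a known support. The third is the cost of finding the support.

| Range | Third term | Method that attains it |
|---|---|---|
| $n\epsilon^2\le d$ | $s\sqrt k/m$ | each row is tested by one provider |
| $d\le n\epsilon^2\le dk$ | $s\sqrt{dk/(Nm^3\epsilon^2)}$ | quadratic row statistics are pooled |
| $n\epsilon^2\ge dk$ | $sdk/(Nm^2\epsilon^2)$ | random projections of rows are pooled |

The factor $\sqrt k$ comes from a gap between testing and estimation. One provider can notice a row of squared norm about $\sqrt k/m$, but can estimate it only to squared error $k/m$. Once a row is noticed, the other providers can help to estimate it. The lower bound shows that they cannot help to notice it until $n\epsilon^2$ reaches $d$.

**Related work.** Without privacy the rate is $sk/n$ up to a logarithm [2, 3]. Li, Cai, Xia and Zhang [4] study federated private PCA without sparsity. In dimension $s$ their rate is the sum of the first two terms of $\Psi$, so those terms are not new. Private PCA has also been studied for non-interactive local protocols [5] and, under sparsity, with a trusted curator [6].

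For sparse *vectors*, dimension-dependent lower bounds are known under communication constraints [7], local privacy [8, 9], and pure federated privacy [10]. These correspond to $k=1$, where the middle phase is empty and the gain $\sqrt k$ is absent. A competition between linear and quadratic statistics is known in distributed testing of a single mean [11, 12]. To our knowledge, the third term of (1.1) is new for growing $k$, as both a lower and an upper bound.

Our lower bound uses the direct-sum and cut-and-paste scheme of [7, 13]. The main new step is Lemma A.3. It applies to rows of squared norm up to about $\sqrt k/m$, which for large $k$ a provider could easily detect if it knew their direction. Lemma A.1 is a variant of known information bounds for private mechanisms on independent samples [14, 15]. The use of a functional inequality for a Gaussian prior in spiked PCA also appears in [16]. The Lipschitz extension in the upper bound comes from private identity testing [17, 18].

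## 2 Problem Setup

For $d\times k$ matrices with orthonormal columns, let $\mathcal D(Q,Q')=\|Q^\top Q'^{\perp}\|_{\mathrm F}$. This is a metric on subspaces. We write $c,C$ for positive absolute constants.

**Assumption 2.1.** Let $2k\le s\le d$, $0<\epsilon\le1$ and $0<\omega\le1/4$. Each of $N$ providers holds $m$ samples. All $n=Nm$ samples are independent with law $\mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ satisfy
$$3\ge\lambda_1\ge\lambda_k\ge2,\qquad \lambda_{k+1}\le1 .$$
An orthonormal basis $Q^*$ of the leading $k$-dimensional eigenspace has at most $s$ nonzero rows. A matrix $Q^{(0)}$ with $\mathcal D(Q^{(0)},Q^*)\le\omega$ is known.

A *protocol* is a finite sequence of public messages with values in standard Borel spaces. A message may depend on its sender's samples and private coins, on public coins, and on all earlier messages. Providers may speak many times, in an order determined by the public history.

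The transcript $\Pi$ consists of the messages and public coins, and the output $\widehat Q$ is a function of $\Pi$. The protocol is $(\epsilon,\delta)$-*private* if replacing any one sample changes the transcript law from $P$ to some $P'$ with $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. The minimax risk is
$$
\mathcal R=\inf_{\text{private protocols}}\ \sup_{(\Sigma,Q^{(0)})}\ \mathbb E\,\mathcal D(\widehat Q,Q^*)^2 .
$$

**Comments on the assumptions.**

- The warm start plays the role of (B.6) in [1]. The lower bound remains true without it.
- Privacy is required on all data sets. Gaussianity is used only to measure accuracy.
- Every message is public, so secure aggregation is outside the model.

## 3 Algorithm

We keep the orthogonal iteration of [1], but select the rows before estimating them.

**Algorithm 1.** For $t=0,\dots,T-1$, put $\eta_t=\frac14(\frac34)^t$ and $M=\Sigma Q^{(t)}$.

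1. With fresh samples, privately find a set $J$ containing every row with $\|M_j\|^2\ge\eta_t^2/(100s)$ and few other rows (Lemma B.3).
2. With fresh samples, privately estimate the rows of $M$ in $J$ (Lemma B.1). Set the other rows to zero.
3. Orthonormalize the result to obtain $Q^{(t+1)}$.

The output is $Q^{(T)}$.

## 4 Main Results

**Theorem 4.1 (Lower bound).** Under Assumption 2.1, if $0\le\delta\le c\,(\epsilon/(ns))^7$, then
$$
\mathcal R\ \ge\ \frac{c}{\log^2(ns/\epsilon)}\,\min\{\omega^2,\Psi\}.
$$

**Theorem 4.2 (Upper bound).** Under Assumption 2.1, let $0<\delta<1/2$, and suppose that $m\epsilon^2\ge1$ or $m\le s$. Then
$$
\mathcal R\ \le\ \min\Big\{\omega^2,\ C\,\Psi\log^{C}\frac{nd}{\epsilon\delta}\Big\}.
$$
The protocol uses $O(\log(2n))$ rounds. We do not claim that it runs in polynomial time.

**Corollary 4.3.** Under Assumption 2.1, let $0<\delta\le c(\epsilon/(ns))^7$. The following hold up to powers of $\log(nd/(\epsilon\delta))$.

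1. If $d\ge n\epsilon^2$ and $m\epsilon^2\ge sk$, then
$$\mathcal R\asymp\min\Big\{\omega^2,\ \frac{sk}{m\min\{N,\sqrt k\}}\Big\}.$$
2. If $m=1$, which is local differential privacy, then
$$\mathcal R\asymp\min\Big\{\omega^2,\ \frac{sk(d+sk)}{N\epsilon^2}\Big\}.$$

*Proof.* In the first case $\varphi=\sqrt k$, and the second term of $\Psi$ is at most the first. In the second case, if $A\ge k$ then $\varphi=k/A$ and the formula follows. If $A<k$, both $\Psi$ and $sk(d+sk)/(N\epsilon^2)$ are at least one. □

In the first case a trusted curator attains $sk/n$ up to logarithms, by Theorem 4.2 with a single provider. Distributing the data therefore costs a factor of about $N/\sqrt k$ once $N\ge\sqrt k$.

**Remark 4.4 (Bounded samples).** The samples in [1] lie in the unit ball, and Theorem 4.1 transfers to that setting. Apply the map $x\mapsto x/\max\{\|x\|,\sqrt{6d}\}$ to the hard instances of §A.1. A private protocol for the mapped samples is a private protocol for the original ones. By reflection symmetry the covariance keeps its eigenvectors, and its eigenvalues become $(\lambda_i+O(e^{-cd}))/(6d)$.

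For $d\ge C$ we thus obtain bounded instances with the same leading eigenspace, a constant relative gap and $\lambda_k\asymp1/d$. They can be padded with zero coordinates. In the normalization of [1], the lower bound therefore holds with $A\asymp n\epsilon^2\lambda_k$. On these instances the dimension enters condition (B.2) of [1] through $\lambda_k$.

## A Appendix: Proof of the Lower Bound

### A.1 Notations

Let $t=s-k\ge s/2$. For $B\in\mathbb R^{(d-k)\times k}$, define
$$
\Sigma_B=I_d+\binom{I_k}{B}\binom{I_k}{B}^{\!\top},\qquad Q_B=\binom{I_k}{B}(I+B^\top B)^{-1/2}.
$$
We take $Q^{(0)}=Q_0$. Direct multiplication gives
$$
\mathcal D(Q_B,Q_{B'})=\big\|(I+B'B'^\top)^{-1/2}(B-B')(I+B^\top B)^{-1/2}\big\|_{\mathrm F}. \tag{A.1}
$$
Hence $\Sigma_B$ satisfies Assumption 2.1 if $\|B\|_{\mathrm F}\le\omega$ and $B$ has at most $t$ nonzero rows.

Generate one provider's samples as $x_l=\binom{I_k}{B}z_l+\xi_l$ for $l\le m$, where all $z_l,\xi_l$ are independent standard Gaussian vectors. Call $X_l=(z_l,x_l)$ a *record*, and write $X=(X_1,\dots,X_m)$. Let $Z\in\mathbb R^{m\times k}$ have rows $z_l$. The $(k+j)$th coordinates of the samples form the vector
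$$y_j=ZB_j+g_j\in\mathbb R^m .$$
Here $B_j$ is row $j$ of $B$ written as a column, and the $g_j$ are independent standard Gaussian vectors, independent of $Z$.

A *mechanism* is an $(\epsilon,\delta)$-private randomized function $W$ of these $m$ samples. Its output law under $B$ is $\mu_B$. We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}^2\le H^2\le2\,\mathrm{TV}$. For a small absolute constant $c_0$, fixed in §A.7, set
$$
\zeta=c_0\Big(\frac{\epsilon}{ns}\Big)^6,\qquad \ell=\log\frac3\zeta,\qquad \nu=\sqrt{m\wedge k}\,(m\vee k).
$$
The hypothesis on $\delta$ gives $4m\delta/\epsilon\le\zeta$. The constants in the lemmas below do not depend on $c_0$.

### A.2 Sketch of Proof

We first bound the information released by one provider. When $\delta>0$, a rare event must be erased first.

**Lemma A.1.** Fix $B$ and a mechanism $W$ with finite range. There is a function $W'$ of $(X,W)$, always equal to $W$ or to a new symbol $\perp$, such that under $B$
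$$\Pr(W'=\perp)\le\zeta,\qquad I(X;W')\le Cm\epsilon^2 .$$

The next lemma bounds Fisher information. Its coefficient is $m$ even when $k>m$, although $\|Z\|_2^2$ is then of order $k$.

**Lemma A.2.** Fix $B$ and a mechanism $W$. Let $\Gamma\in\mathbb R^{m\times p}$ consist of $p\le s$ of the vectors $g_j$, and put $F=\mathbb E\|\mathbb E[Z^\top\Gamma\mid W]\|_{\mathrm F}^2$. Then
$$
F\le4m\,\mathbb E\|\mathbb E[\Gamma\mid W,Z]\|_{\mathrm F}^2+C\sqrt\delta\,mk^2p, \tag{A.2}
$$
and $F\le Cm^2\epsilon^2$.

The central estimate says that all zero rows share one information budget. Its two coefficients correspond to linear and quadratic tests.

**Lemma A.3.** Fix $B$ and a mechanism $W$. Let $b\sim\mathcal N(0,\tau I_k)$, where $\tau\nu\ell^2\le c$. Then
$$
\sum_{j:B_j=0}\mathbb E_b\,H^2(\mu_B,\mu_{B+e_jb^\top})\le C(m\tau+\tau^2\nu^2\ell^4)\,m\epsilon^2+Cdm^2k^2\sqrt\zeta .
$$

These lemmas are proved in §A.4–§A.6. In §A.7 we sum over providers and deduce Theorem 4.1.

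It suffices to prove Lemmas A.2 and A.3 for mechanisms with finite range. Indeed, quantize $W$ along increasing finite partitions that generate its $\sigma$-field. Privacy is preserved, the Hellinger distances increase to their limits, and the conditional expectations converge in $L^2$.

### A.3 Technical Preliminaries

If the providers' records are independent, they remain independent given $\Pi$. This is the usual rectangle property: each new message changes only the conditional law of its sender's records and coins.

**Lemma A.4 (Cut and paste).** Fix $B,B'$. For $S\subseteq[N]$, let $P_S$ be the transcript law when the providers in $S$ sample under $B'$ and the others under $B$. Then
$$H^2(P_\emptyset,P_{[N]})\le C\sum_{i=1}^NH^2(P_\emptyset,P_{\{i\}}).$$

*Proof.* Jayram's theorem [13], in the form used in [7], gives this inequality for every family in which $H(P_S,P_{S'})$ depends only on $S\cap S'$ and $S\cup S'$. Let $f_i(\Pi)$ be the conditional expectation, under $B$ and given $\Pi$, of provider $i$'s likelihood ratio. The rectangle property gives $dP_S/dP_\emptyset=\prod_{i\in S}f_i$, so the condition holds. □

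**Lemma A.5.** Let $g\sim\mathcal N(0,I_p)$ be independent of $Y$. Let $W,W'$ be random variables with $W'\in\{W,\perp\}$ and $\Pr(W'=\perp)\le\beta$. Then
$$\mathbb E\|\mathbb E[g\mid W,Y]\|^2\le2I(g;W'\mid Y)+p\sqrt{3\beta}.$$

*Proof.* Estimate $g$ from $(W',Y)$ by $\mathbb E[g\mid W,Y]$ when $W'\ne\perp$, and by zero otherwise. The mean squared error exceeds that of $\mathbb E[g\mid W,Y]$ by at most $\mathbb E[\|g\|^2\mathbf 1\{W'=\perp\}]\le p\sqrt{3\beta}$. Hence
$$\mathbb E\|\mathbb E[g\mid W,Y]\|^2\le\mathbb E\|\mathbb E[g\mid W',Y]\|^2+p\sqrt{3\beta}.$$
A law with mean $a$ has relative entropy at least $\|a\|^2/2$ with respect to $\mathcal N(0,I_p)$. Apply this to the law of $g$ given $(W',Y)$. □

### A.4 Proof of Lemma A.1

*Proof.* Let $p_l$ be the probability mass function of $W$ given $X_1,\dots,X_l$. Since the records are independent, $p_l$ and $p_{l-1}$ satisfy the privacy inequality in both directions.

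On $E=\{p_l>e^{2\epsilon}p_{l-1}\}$ we have $p_l(E)\le e^{-\epsilon}p_l(E)+\delta$, so $p_{l-1}(E)\le p_l(E)\le2\delta/\epsilon$. The same holds with the two laws exchanged. Therefore the set
$$G_l=\{w:|\log(p_l(w)/p_{l-1}(w))|\le2\epsilon\}$$
has mass at least $1-4\delta/\epsilon$ under both laws.

Let $W'=W$ if $W\in\bigcap_lG_l$, and let $W'=\perp$ otherwise. Then $\Pr(W'=\perp)\le4m\delta/\epsilon\le\zeta$. From $\log x\le x-1$,
$$
\sum_{w\in G_l}p_l\log\frac{p_l}{p_{l-1}}\le\sum_{w\in G_l}\Big[\frac{(p_l-p_{l-1})^2}{p_{l-1}}+p_l-p_{l-1}\Big]\le(e^{2\epsilon}-1)^2+\frac{4\delta}\epsilon .
$$
So the variable
$$U=\sum_l\mathbf 1\{W\in G_l\}\log\frac{p_l(W)}{p_{l-1}(W)}$$
satisfies $\mathbb EU\le41m\epsilon^2+\zeta$ and $|U|\le2m\epsilon$. When $W'\ne\perp$, it equals $\log(p_m(W)/p_0(W))$.

Mutual information is at most the average relative entropy to any reference law. With the reference law $(1-\zeta)p_0+\zeta\mathbf 1_\perp$, we get
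$$
I(X;W')\le\mathbb EU+2m\epsilon\zeta+\log\frac1{1-\zeta}+\zeta\log\frac1\zeta\le Cm\epsilon^2 ,
$$
because $\sqrt\zeta\le\epsilon^3$. □

### A.5 Proof of Lemma A.2

*Proof.* Write $V(W)=\mathbb E[Z^\top\Gamma\mid W]$ and $\overline\Gamma=\mathbb E[\Gamma\mid W,Z]$. Then
$$
F=\mathbb E\langle ZV,\overline\Gamma\rangle\le\big(\mathbb E\|ZV\|_{\mathrm F}^2\big)^{1/2}\big(\mathbb E\|\overline\Gamma\|_{\mathrm F}^2\big)^{1/2}. \tag{A.3}
$$
Fix $l$ and put $\psi=\|V(W)^\top z_l\|^2$. Define $\psi'$ in the same way, with the same $z_l$, but run the mechanism with sample $l$ replaced by an independent copy. The new output has the law of $W$ and is independent of $z_l$. Thus $\mathbb E\psi'=F$.

Privacy gives $\Pr(\psi>x)\le e^\epsilon\Pr(\psi'>x)+\delta$. Integrating over $[0,a]$ yields
$$\mathbb E\psi\le3F+\delta a+\mathbb E\psi^2/a .$$
By the Jensen and Cauchy–Schwarz inequalities,
$$\mathbb E\psi^2\le\big(\mathbb E\|Z^\top\Gamma\|_{\mathrm F}^8\ \mathbb E\|z_l\|^8\big)^{1/2}\le C(mkp)^2k^2.$$
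Optimizing over $a$ gives $\mathbb E\psi\le3F+e_0$, where $e_0=C\sqrt\delta\,mk^2p$.

If $F\le e_0$, then (A.2) holds. Otherwise, summing over $l$ gives $\mathbb E\|ZV\|_{\mathrm F}^2\le4mF$, and (A.2) follows from (A.3).

Finally, Lemmas A.1 and A.5 give $\mathbb E\|\overline\Gamma\|_{\mathrm F}^2\le Cm\epsilon^2+mp\sqrt{3\zeta}$. Since $k,p\le s$ and $\delta\le\zeta$, (A.2) implies $F\le Cm^2\epsilon^2$. □

### A.6 Proof of Lemma A.3

*Proof.* Take $W'$ from Lemma A.1, and keep the same function of $(X,W)$ when the input law changes. Let $I_j=I(y_j;W'\mid Z)$, computed under $B$. The $y_j$ are independent given $Z$, so
$$
\sum_jI_j\le I(X;W')\le Cm\epsilon^2. \tag{A.4}
$$

Fix $j$ with $B_j=0$. Let $\mathbb P_0$ denote probability under $B$. Let $\overline{\mathbb P}$ denote probability under $B+e_jb^\top$ with $b$ random, and let $\overline\mu$ be the resulting law of $W$. The channel from $(Z,y_j)$ to $(W,W')$ is the same in both experiments. We will compare $\mu_B$ with $\overline\mu$, and then $\overline\mu$ with $\mu_{B+e_jb^\top}$.

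*Step 1: the averaged likelihood ratio is close to one.* Given $Z$, the law of $y_j$ is $\mathcal N(0,I)$ under $\mathbb P_0$ and $\mathcal N(0,I+K)$ under $\overline{\mathbb P}$, where $K=\tau ZZ^\top$. Let $R(Z,y_j)$ be the likelihood ratio. With probability at least $1-e^{-\ell}$ we have $\|Z\|_2\le\sqrt m+\sqrt k+\sqrt{2\ell}$, and then $\|K\|_{\mathrm F}\le C\tau\nu\ell$.

Let $\kappa_a$ be the eigenvalues of $K$. Under either law, given $Z$,
$$\log R=\sum_a\alpha_a(\chi_a^2-1)+O(\|K\|_{\mathrm F}^2),$$
where the $\chi_a$ are independent standard Gaussians. The coefficient $\alpha_a$ is $\kappa_a/(2+2\kappa_a)$ under $\mathbb P_0$ and $\kappa_a/2$ under $\overline{\mathbb P}$. By Bernstein's inequality, the sum is at most $C\ell\|K\|_{\mathrm F}$ in absolute value, except with probability $2e^{-\ell}$. Thus, for some $u=C\tau\nu\ell^2\le1$, the event $\mathcal G=\{|R-1|\le u\}$ satisfies
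$$
\mathbb P_0(\mathcal G^c)\le\zeta,\qquad\overline{\mathbb P}(\mathcal G^c)\le\zeta,\qquad\overline{\mathbb P}(\mathcal G^c\cup\{W'=\perp\})\le3\zeta. \tag{A.5}
$$
The last bound uses $R\le2$ on $\mathcal G$.

*Step 2: the presence of the row.* Put $R_1=(R-1)\mathbf 1_{\mathcal G}$ and $R_2=(R-1)\mathbf 1_{\mathcal G^c}$, and define
$$a_i=\mathbb E_0[R_i\mid W',Z]-\mathbb E_0[R_i\mid Z],\qquad i=1,2.$$
The likelihood ratio of $(W',Z)$ is $1+a_1+a_2$. Pinsker's inequality gives $\mathbb E_0a_1^2\le2u^2I_j$, and (A.5) gives $\mathbb E_0|a_2|\le4\zeta$. Moreover,
$$\big(1-\sqrt{1+a_1+a_2}\big)^2\le\min\{(a_1+a_2)^2,|a_1+a_2|\}\le4a_1^2+2|a_2| .$$
So the two laws of $W'$ have squared Hellinger distance at most $8u^2I_j+8\zeta$. Under each law, $W$ differs from $W'$ with probability at most $3\zeta$. Hence
$$
H^2(\mu_B,\overline\mu)\le Cu^2I_j+C\zeta. \tag{A.6}
$$

*Step 3: the value of the row.* Write $p_b(w)=\mu_{B+e_jb^\top}(w)$. Then $\nabla_b\log p_b(w)=\overline{\mathbb E}[Z^\top g_j\mid W=w,b]$. Use convexity of $H^2$, then the Gaussian Poincaré inequality, and then (A.2) for each fixed $b$:
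$$
\begin{aligned}
\mathbb E_bH^2(p_b,\overline\mu)&\le2\sum_w\mathrm{Var}_b\sqrt{p_b(w)}\\
&\le\frac\tau2\,\overline{\mathbb E}\,\big\|\overline{\mathbb E}[Z^\top g_j\mid W,b]\big\|^2\\
&\le2m\tau\,\overline{\mathbb E}\,\big\|\overline{\mathbb E}[g_j\mid W,Z,b]\big\|^2+C\tau\sqrt\delta\,mk^2 .
\end{aligned}\tag{A.7}
$$
The right side is computed with the row present, whereas $I_j$ is computed with the row absent. We compare the two through the averaged ratio $R$.

Let $W''=W'$ on $\mathcal G$, and let $W''=\perp$ otherwise. Let $q_Z$ be the law of $W'$ given $Z$ under $\mathbb P_0$, and put $q'_Z=(1-\zeta)q_Z+\zeta\mathbf 1_\perp$. The law of $W''$ given $(g_j,Z,b)$ depends only on $(Z,y_j)$. Since $R\le 2$ on $\mathcal G$,
$$
\begin{aligned}
I_{\overline{\mathbb P}}(g_j;W''\mid Z,b)&\le\overline{\mathbb E}\ \mathrm{KL}\big(P_{W''\mid Z,y_j}\,\big\|\,q_Z'\big)\\
&\le2\,\mathbb E_0\,\mathrm{KL}\big(P_{W'\mid Z,y_j}\,\big\|\,q_Z\big)+\log\frac1{1-\zeta}+\zeta\log\frac1\zeta\\
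&\le2I_j+C\sqrt\zeta .
\end{aligned}
$$
Lemma A.5 and (A.5) now bound the last expectation in (A.7) by $4I_j+Cm\sqrt\zeta$. As $\tau\le1$,
$$
\mathbb E_bH^2(p_b,\overline\mu)\le8m\tau I_j+Cm^2k^2\sqrt\zeta. \tag{A.8}
$$
Combine (A.6) and (A.8) by the triangle inequality for $H$. Summing over $j$ and using (A.4) proves the lemma. □

### A.7 Proof of Theorem 4.1

*Proof.* Fix a private protocol, and let $\mathcal R'$ be its worst-case risk. Let $P_B$ be its transcript law when all providers sample under $B$. If all providers except $i$ sample under $B$, then $\Pi$ is a mechanism applied to provider $i$'s samples. Lemmas A.2 and A.3 apply to this mechanism.

*Reduction to Bayes risk.* Let $\widehat B$ minimize $\mathcal D(\widehat Q,Q_{B'})$ over $\|B'\|_{\mathrm F}\le\omega$. If $\|B\|_{\mathrm F}\le\omega$, then (A.1) and the triangle inequality give
$$\|\widehat B-B\|_{\mathrm F}^2\le5\,\mathcal D(\widehat Q,Q_B)^2 .$$
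Both priors below choose at most $t$ rows and fill them with independent $\mathcal N(0,\tau)$ entries. Put $v=tk\tau$. The event $\|B\|_{\mathrm F}>\omega$ contributes at most $4\,\mathbb E\|B\|_{\mathrm F}^4/\omega^2\le12v^2/\omega^2$ to the Bayes risk. Therefore
$$
v\le\frac{\omega^2}{200}\quad\text{and}\quad\mathbb E\|\widehat B-B\|_{\mathrm F}^2\ge\frac v8\qquad\Longrightarrow\qquad\mathcal R'\ge\frac v{80}. \tag{A.9}
$$

*Known support.* Fill the first $t$ rows. The score of provider $i$'s records is $S_i=Z^\top\Gamma$, where $\Gamma=(g_1,\dots,g_t)$. The score of the transcript is $\sum_i\mathbb E[S_i\mid\Pi]$. Its summands are orthogonal, because for $i\ne i'$ the rectangle property gives
$$\mathbb E\big\langle\mathbb E[S_i\mid\Pi],\mathbb E[S_{i'}\mid\Pi]\big\rangle=\mathbb E\langle S_i,S_{i'}\rangle=0 .$$
By Lemma A.2 and $\mathbb E\|S_i\|_{\mathrm F}^2=mtk$, the Fisher information of $\Pi$ has trace at most $\mathcal J=\min\{ntk,\ Cnm\epsilon^2\}$.

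The van Trees inequality [19] bounds the Bayes risk below by $(tk)^2/(\mathcal J+tk/\tau)$. Choose $v=\min\{\omega^2/200,\ (tk)^2/\mathcal J\}$. The Bayes risk is then at least $v/2$, and (A.9) gives
$$
\mathcal R'\ge c\min\Big\{\omega^2,\ \frac{sk}n+\frac{(sk)^2}{nm\epsilon^2}\Big\}. \tag{A.10}
$$

*Unknown support.* Form $t$ disjoint blocks of $D=\lfloor(d-k)/t\rfloor$ rows, so that $tD\ge d/4$. Independently for each block, leave it empty with probability $1/2$, and otherwise fill one uniformly chosen row. Take
$$
\tau=c_1\min\Big\{\frac1{mA},\ \frac1{\nu\ell^2\sqrt{1\vee A}},\ \frac{\omega^2}{tk}\Big\}.
$$
For $B_j=0$, put $h(B,j)=\mathbb E_bH^2(P_B,P_{B+e_jb^\top})$. Let $h_a$ be the mean of $h(B,j)$ when $j$ is uniform in block $a$ and $B$ is conditioned to have block $a$ empty. Lemmas A.3 and A.4 give
$$
\begin{aligned}
\frac1t\sum_ah_a&\le\frac2{tD}\,\mathbb E\sum_{j:B_j=0}h(B,j)\\
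&\le C(m\tau+\tau^2\nu^2\ell^4)A+CNm^2k^2\sqrt\zeta\\
&\le C(c_1+\sqrt{c_0}).
\end{aligned}
$$
Fix $c_0$ and $c_1\le 1/200$ so small that Lemma A.3 applies and this bound is at most $1/12$.

Consider $B$ with block $a$ empty, and the alternative $B+e_jb^\top$ with $j$ in that block. The two expected squared errors on the block sum to at least
$$\tfrac12\|b\|^2\big(1-\mathrm{TV}(P_B,P_{B+e_jb^\top})\big).$$
We have $\mathbb E\|b\|^2=k\tau$ and $\mathbb E\|b\|^4\le3(k\tau)^2$. By Cauchy–Schwarz, the Bayes risk on block $a$ is at least $\frac{k\tau}4(1-\sqrt{3h_a})$. By concavity, the sum over blocks is at least $v/8$. So (A.9) gives $\mathcal R'\ge tk\tau/80$.

If $m\ge k$, this reads
$$
\mathcal R'\ge c\min\Big\{\frac{sk}{mA},\ \frac{s\sqrt k}{m\ell^2\sqrt{1\vee A}},\ \omega^2\Big\}\ge\frac c{\ell^2}\min\Big\{\omega^2,\frac sm\varphi\Big\}. \tag{A.11}
$$
If $m<k$, the middle entry becomes $s/(\ell^2\sqrt{m(1\vee A)})$. Since $s\ge k>m$, it is at least $\ell^{-2}\min\{1,sk/(mA)\}$. The final bound in (A.11) therefore still holds.

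Since $\ell\le C\log(ns/\epsilon)$, (A.10) and (A.11) prove the theorem. □

## B Appendix: Proof of the Upper Bound

### B.1 Notations

Let $L=\log(nd/(\epsilon\delta))$. We write $a\lesssim b$ if $a\le CL^Cb$. A hypothesis $a\gg b$ means $a\ge CL^Cb$ for a sufficiently large absolute constant $C$. *With high probability* means with probability at least $1-e^{-CL}$, where $C$ can be made as large as needed. This permits union bounds over polynomially many events in $n$ and $d$.

In Lemmas B.2 and B.3, $Q$ is a fixed $d\times k$ matrix with orthonormal columns. We put $M=\Sigma Q$ and $\rho_j=\|M_j\|^2\le9$.

### B.2 Sketch of Proof

The estimation step is the Gaussian mechanism.

**Lemma B.1.** Let $P\in\mathbb R^{d\times p}$ and $P'\in\mathbb R^{d\times p'}$ have columns of norm at most one, with $p,p'\lesssim d$. A one-round private protocol estimates every entry of $P^\top\Sigma P'$ with squared error $\lesssim1/n+pp'/(nm\epsilon^2)$, with high probability.

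For screening, we need a quadratic statistic with small sensitivity on all inputs. Let $\kappa=C_1L^2$ for a large constant $C_1$. Call an integer $1\le h\le m/2$ *admissible* for row $j$ if $h\rho_j\le\kappa\sqrt k$.

**Lemma B.2.** For every $j$ and $1\le h\le m/2$, there is a function $Y_{ijh}$ of provider $i$'s samples, not depending on $\Sigma$, with sensitivity $\lesssim\sqrt h/m$. If $h$ is admissible for $j$, then with high probability
$$
\max_i\Big|Y_{ijh}-\frac{h\rho_j}{\sqrt k}\Big|\le\frac\kappa{100},\qquad\Big|\frac1N\sum_iY_{ijh}-\frac{h\rho_j}{\sqrt k}\Big|\lesssim\frac1{\sqrt N}.
$$

Given $0<r\le1$, call row $j$ *heavy* if $\rho_j\ge r$, and *light* if $\rho_j\le r/16$.

**Lemma B.3.** Suppose that at most $1601s$ rows are not light, and that one of the following holds:

- (a) $r\gg k/n+k/(mA)$;
- (b) $m\ge2$ and $r\gg(\sqrt k/m)(N^{-1/2}+A^{-1/2}+A^{-1})$;
- (c) $m\ge2$ and $r\gg(\sqrt k/m)\big(1+1/(m\epsilon^2)+s/(n\epsilon^2)\big)$.

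Then a one-round private protocol finds, with high probability, a set containing all heavy rows and no light row.

The proofs are in §B.4–§B.6. In §B.7 we show that each iteration of Algorithm 1 contracts the error.

### B.3 Technical Preliminaries

For fixed $a,a'$ and $x\sim\mathcal N(0,\Sigma)$, the product $\langle x,a\rangle\langle x,a'\rangle$ has sub-exponential norm at most $C\|a\|\|a'\|$. By Bernstein's inequality, for each $h\ge1$, with high probability
$$
\Big|\sum_{l\le h}\big(\langle x_l,a\rangle\langle x_l,a'\rangle-a^\top\Sigma a'\big)\Big|\le CL\sqrt h\,\|a\|\|a'\|. \tag{B.1}
$$

We use two $(\epsilon,\delta)$-private mechanisms from [20].

- *Gaussian mechanism.* A vector of $\ell_2$-sensitivity $\Delta$ is released with independent Gaussian noise of standard deviation $C\Delta\sqrt L/\epsilon$ in each entry.
- *Sparse vector mechanism.* Take at most $d$ queries of sensitivity $\Delta$, a threshold $\vartheta$ and a cutoff $b$. There is an accuracy $\alpha\lesssim\Delta\sqrt b/\epsilon$ with the following property. If fewer than $b$ queries have value at least $\vartheta-\alpha$, then with high probability the mechanism reports every query above $\vartheta+\alpha$ and none below $\vartheta-\alpha$.

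### B.4 Proof of Lemma B.1

*Proof.* Each provider clips the entries of $P^\top x_lx_l^\top P'$ to $[-CL,CL]$ and averages over its samples. The $\ell_2$-sensitivity is $\lesssim\sqrt{pp'}/m$. It applies the Gaussian mechanism, and the server averages the $N$ messages.

With high probability nothing is clipped. By (B.1), the squared sampling error in each entry is then $\lesssim1/n$. The squared noise in each entry is $\lesssim pp'/(Nm^2\epsilon^2)$. □

### B.5 Proof of Lemma B.2

*Proof.* Take a batch of $2h$ samples, and put $w_l=x_{lj}Q^\top x_l\in\mathbb R^k$, which has mean $M_j$. Let $S'$ and $S''$ be the sums of the $w_l$ over the two halves of the batch. Define
$$f=\frac{\langle S',S''\rangle}{h\sqrt k},\qquad\text{so that}\qquad\mathbb Ef=\frac{h\rho_j}{\sqrt k}.$$

*Concentration.* Suppose $h$ is admissible. Write $S'=hM_j+E'$ and $S''=hM_j+E''$. Apply (B.1), conditioning on one half where needed. With high probability,
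$$
\|E'\|,\|E''\|\le CL\sqrt{hk},\qquad|\langle M_j,E'+E''\rangle|\le CL\sqrt{h\rho_j},\qquad|\langle E',E''\rangle|\le CL^2h\sqrt k .
$$
For large $C_1$, it follows that
$$
|f-\mathbb Ef|\le CL\sqrt\kappa+CL^2\le\kappa/100. \tag{B.2}
$$
We also have $\|S'\|,\|S''\|\lesssim\sqrt{hk}$ and $\|w_l\|\lesssim\sqrt k$.

Call a batch *typical* if the following three conditions hold:

- $|f|\le\Lambda$;
- each $w_l$ has inner product at most $\Lambda\sqrt{hk}$ in absolute value with the sum of the opposite half;
- $|\langle w_l,w_{l'}\rangle|\le\Lambda\sqrt k$ whenever $l,l'$ lie in opposite halves.

By the bounds above and (B.1) for a single sample, there is $\Lambda\lesssim1$, independent of $\Sigma$, for which the batch is typical with high probability.

*Sensitivity.* Let two typical batches differ in $q$ positions. In either batch write $S'=u'+a'$ and $S''=u''+a''$, where $u',u''$ are the sums over the common positions. Then
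$$
\langle S',S''\rangle-\langle u',u''\rangle=\langle a',S''\rangle+\langle S',a''\rangle-\langle a',a''\rangle .
$$
The right side is at most $q\Lambda\sqrt{hk}+q^2\Lambda\sqrt k$ in absolute value. If $q\le\sqrt h$, the two values of $f$ therefore differ by at most $4\Lambda q/\sqrt h$. If $q>\sqrt h$, the same bound follows from $|f|\le\Lambda$.

Let $d_H$ denote Hamming distance between batches. Define $\widetilde f(x)$ by clipping
$$\inf_{x'\ \text{typical}}\Big\{f(x')+\frac{4\Lambda}{\sqrt h}\,d_H(x,x')\Big\}$$
to $[-\Lambda,\Lambda]$. This function equals $f$ on typical batches, and its sensitivity is at most $4\Lambda/\sqrt h$ everywhere.

Let $Y_{ijh}$ be the average of $\widetilde f$ over $\lfloor m/(2h)\rfloor$ disjoint batches. Its sensitivity is at most $16\Lambda\sqrt h/m$. The first accuracy bound follows from (B.2).

For the second, $\mathbb Ef^2$ is polynomially bounded in $n$ and $d$, and $\widetilde f=f$ with high probability. Cauchy–Schwarz gives $|\mathbb E\widetilde f-\mathbb Ef|\le1/n$. Hoeffding's inequality over the providers completes the proof. □

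### B.6 Proof of Lemma B.3

*Proof.* *Case (a).* Publicly draw a standard Gaussian matrix $\Xi\in\mathbb R^{k\times p'}$ with $p'=\lceil CL\rceil$. With high probability, $\|\Xi^\top M_j\|/\sqrt{p'}$ lies between $0.9\sqrt{\rho_j}$ and $1.1\sqrt{\rho_j}$ for every $j$, and the columns of $Q\Xi$ have norm $\lesssim\sqrt k$.

After normalizing these columns, Lemma B.1 estimates the entries of $M\Xi$ with squared error $\lesssim k/n+k/(mA)$. By (a), this is at most $r/100$. Keep the rows whose estimated norm is at least $\sqrt{p'r}/2$.

*Setup for (b) and (c).* Let $h_0$ be the largest power of two with $h_0\le m/2$ and $h_0r\le\kappa\sqrt k$. Put $\theta=h_0r/\sqrt k\le\kappa$. By maximality,
$$
\theta>\frac\kappa2\qquad\text{or}\qquad\theta\ge\frac{mr}{4\sqrt k}. \tag{B.3}
$$
We use all powers of two $h\le h_0$. For a light row, every such $h$ is admissible and $h\rho_j/\sqrt k\le\theta/16$.

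For a heavy row, $h=1$ is admissible, and we consider the largest admissible choice. Either $h=h_0$, or $2h$ is not admissible. In both cases $h\rho_j/\sqrt k\ge\theta/2$.

*Case (b).* Each provider releases $(Y_{ijh})_{j,h}$ by the Gaussian mechanism. The $\ell_2$-sensitivity is $\lesssim\sqrt{dh_0}/m$. After averaging over providers, the noise in each entry is $\lesssim\sqrt{h_0/(mA)}$. Keep row $j$ if one of its averages is at least $\theta/4$. It suffices to show that the total error at each admissible $h$ is at most $\theta/8$.

If $\theta>\kappa/2$, the sampling error is at most $\theta/50$. Since $h_0\le\kappa\sqrt k/r$ and $r\gg\sqrt k/(mA)$, the noise is at most $1\le\theta/16$.

Otherwise $\theta\ge mr/(4\sqrt k)$ by (B.3). The total error is $\lesssim N^{-1/2}+A^{-1/2}$, which is at most $\theta/8$ by (b).

*Case (c).* Here $r\gg\sqrt k/m$, so (B.3) gives $\theta>\kappa/2$. Publicly assign each row to an independent, uniformly random provider. With high probability, each provider receives fewer than $b$ rows that are not light, for some known $b\lesssim1+s/N$.

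Provider $i$ runs the sparse vector mechanism on the queries $\max_hY_{ijh}$ for its rows, with threshold $\theta/4$ and cutoff $b$. By Lemma B.2, light rows have value below $\theta/8$ and heavy rows have value above $3\theta/8$. The accuracy satisfies
$$\alpha^2\lesssim\frac{bh_0}{m^2\epsilon^2}\lesssim\frac{\sqrt k}{mr}\Big(\frac1{m\epsilon^2}+\frac s{n\epsilon^2}\Big).$$
By (c), $\alpha\le1\le\theta/8$. The union of the reported rows is the required set. □

### B.7 Proof of Theorem 4.2

*Proof.* Returning $Q^{(0)}$ gives risk at most $\omega^2$. It remains to obtain risk $\lesssim\Psi$.

Let $T$ be the first nonnegative integer with $\eta_T^2\le C_2L^{C_2}\Psi$, where $C_2$ is a large constant. Since $\Psi\ge1/n$, we have $T=O(\log(2n))$. If $T=0$, return $Q^{(0)}$. Otherwise $1\gg\Psi$, and in particular $n\gg1$.

*Sample splitting and privacy.* If $m\ge4T$, divide each provider's samples into $2T$ equal parts. If not, then $N\ge2T$, and we divide the providers into $2T$ equal groups. Remainders are discarded.

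Each screening or estimation step uses its own part. Every sample therefore enters at most one private release, and the whole transcript is $(\epsilon,\delta)$-private. The split changes $m,N,n,A$ by factors $O(L)$, which our notation absorbs.

*The screening conditions.* For $t<T$, the level $r=\eta_t^2/(100s)$ satisfies $r\gg\Psi/s$. If $A\ge k$, then (a) holds.

If $A<k$, then $\varphi\ge1$, so $1\gg\Psi\ge s/m$. Hence $m\ge4T$ and $m>s$, and the hypothesis of the theorem gives $m\epsilon^2\ge1$. For $1\le A<k$, condition (b) holds, because
$$\frac{\sqrt k}{m\sqrt N}\le\frac kn+\frac1m\le\frac\Psi s,\qquad \frac{\sqrt k}{mA}\le\frac{\sqrt k}{m\sqrt A}=\frac\varphi m .$$
For $A<1$, condition (c) holds, because $\varphi=\sqrt k$, $m\epsilon^2\ge1$ and $s\sqrt k/(nm\epsilon^2)\le\Psi/s$.

*Contraction.* Suppose $\mathcal D(Q^{(t)},Q^*)\le\eta_t$, and condition on the earlier steps. Write
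$$M=\Sigma Q^{(t)}=M^*+E,\qquad M^*=\Sigma Q^*Q^{*\top}Q^{(t)}.$$
The matrix $M^*$ has the same column space as $Q^*$ and vanishes outside its row support $S$. Also,
$$\sigma_k(M^*)\ge2\sqrt{1-\eta_t^2}\ge1.9,\qquad\|E\|_{\mathrm F}\le\eta_t .$$
Thus at most $s+16\eta_t^2/r=1601s$ rows of $M$ are not light. With high probability, Lemma B.3 returns a set $J$ with
$$|J|\le1601s,\qquad\|M_{S\setminus J}\|_{\mathrm F}\le\sqrt{sr}=\eta_t/10 .$$
Lemma B.1 estimates $M_J$ with squared Frobenius error $\lesssim sk/n+(sk)^2/(nm\epsilon^2)$. This is at most $\eta_t^2/100$.

Let $\widehat M$ be this estimate, padded with zero rows. The difference $\widehat M-M^*$ is the estimation error plus $E_{J\cup S}-M_{S\setminus J}$. Hence $\|\widehat M-M^*\|_{\mathrm F}\le1.2\eta_t\le0.3$, and
$$
\mathcal D(Q^{(t+1)},Q^*)\le\frac{\|\widehat M-M^*\|_{\mathrm F}}{\sigma_k(\widehat M)}\le\frac{1.2\,\eta_t}{1.6}=\eta_{t+1}.
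$$

By induction, $\mathcal D(Q^{(T)},Q^*)\le\eta_T$ except with probability at most $1/n$. The squared distance never exceeds $k$, so the risk is at most $\eta_T^2+k/n\lesssim\Psi$. □
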